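# A short proof of stochastic dominance for Age of Information under dependent aperiodic communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that optimize a common objective over an unreliable network must work with outdated copies of each other's variables. Redder, Ramaswamy and Karl proved that if the network is stochastically strongly connected and its links are $\alpha$-mixing with $\sum_n n^{p-1}\alpha(n)<\infty$, then one random variable with finite $p$-th moment stochastically dominates the ages of all these copies. We give a short, self-contained proof of this theorem for every $p\ge0$. A single use of the mixing hypothesis compares the probability that a link stays silent for time $t$ with the same probability for a slightly shorter time. Integrating this inequality gives the moment bound for a link, and a union bound extends it to the network.

**Keywords:** Age of Information; time-varying networks; $\alpha$-mixing; stochastic dominance; distributed optimization.

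## 1. Introduction

In distributed stochastic gradient descent, each agent controls one block of the optimization variable and learns the other blocks through a network. The time since the creation of the newest available copy of a block is its *Age of Information* (AoI). When transmissions fail at random, the ages are unbounded. Convergence proofs then typically assume that one random variable with a suitable finite moment dominates all ages at all times [8, 10].

Redder, Ramaswamy and Karl derive this property from two conditions on the links. Enough links must succeed with probability bounded away from zero, and the dependence along each such link must decay in time. This is the main result of their paper [8, Theorem 2]. Combined with their separate analysis of the gradient iteration, it yields their convergence result [8, Corollary 1]. *Our aim is to derive the dominance theorem, in full generality, from one linear inequality.*

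### 1.1. Tail bounds under mixing in the literature

The closest earlier argument is the original one [8, Section 6]. For a single link it has four steps:

1. Time is coarsened to remove a window parameter from the mixing hypothesis.
2. A silent interval of length $m$ is cut into many separated blocks, and the mixing inequality is iterated over them.
3. Blocks of length about $\sqrt m$ give a preliminary polynomial tail bound, with the cases $p=0$, $0<p\le1$ and $p>1$ treated separately.
4. This bound is fed back into the block estimate, now with blocks of length proportional to $m$.

A transitivity lemma and an induction then pass from links to paths.

Moment bounds for AoI under mixing are taken up again in [9] and in Redder's thesis [7]. We know these two works only from the abstract of the first and the table of contents of the second, so our detailed comparison is with [8]. That is the simplest earlier proof known to us.

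Decoupling two intervals by a gap is a classical device for hitting times of mixing processes; see, for example, the proof of [1, Theorem 7]. Moments of hitting times in stationary mixing systems are studied in [5]. A long silence is also a large deviation of the number of successes, which relates the problem to rates in the strong law for mixing sequences [2, 6]. We use none of these results.

### 1.2. Summary of contribution

We replace the many equal blocks by *two very unequal ones*. The first covers almost all of the silent interval, and the second has constant length. If $q(t)$ is the worst-case probability of a silence of duration $t$, this gives
$$
q(t)\le(1-\varepsilon)\,q\big((1-2\delta)t\big)+\alpha(\delta t)
$$
for large $t$. The short block gains the fixed factor $1-\varepsilon$. Shortening the interval costs the factor $(1-2\delta)^{-p}$ in the $p$-th moment. For small $\delta$ the product is less than one, so a single integration bounds the moment.

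This removes the coarsening of time, the iteration over blocks, the preliminary tail bound with its cases, and the feedback step.

The simplification lies in this choice of blocks and in integrating the resulting inequality directly. The other ingredients are known. Absorbing a rescaled tail integral into the left-hand side is the device used with the good-$\lambda$ inequalities of Burkholder and Gundy [3, 4]. Our last step, a union bound along a path followed by defining a random variable through its tail, condenses the corresponding part of [8].

Section 2 fixes notation and Section 3 describes the network. Section 4 states and proves the theorem, and Section 5 concludes.

## 2. Notation, definitions and preliminaries

Let $\mathbb N_0=\{0,1,2,\dots\}$. We extend a sequence $u$ on $\mathbb N_0$ to real $t\ge0$ by $u(t):=u(\lfloor t\rfloor)$.

**Definition 1.** An $\mathbb N_0$-valued random variable $\overline\tau$ **stochastically dominates** $\tau$ if $\mathbb P(\tau>x)\le\mathbb P(\overline\tau>x)$ for all $x\ge0$.

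As in [8], a finite $0$-th moment requires nothing beyond $\overline\tau$ being finite. For $p>0$ and $Z\ge0$ we use the standard identity
$$
\mathbb E[Z^p]=p\int_0^\infty t^{p-1}\,\mathbb P(Z>t)\,dt. \tag{2.1}
$$

**Definition 2.** For a process $(Y_n)_{n\in\mathbb N_0}$, put $\mathcal F_a^b:=\sigma(Y_n: a\le n\le b)$ and
$$
\alpha(n):=\sup_{l\ge0}\ \sup_{B\in\mathcal F_0^l,\ C\in\mathcal F_{l+n}^\infty}\big|\mathbb P(B\cap C)-\mathbb P(B)\mathbb P(C)\big|.
$$
For $p\ge0$, the process is **$p$-strongly mixing** if $\sum_{n\ge1}n^{p-1}\alpha(n)<\infty$.

Since $1\le t/\lfloor t\rfloor\le2$ for $t\ge1$, this condition is equivalent to
$$
\int_1^\infty t^{p-1}\alpha(t)\,dt<\infty. \tag{2.2}
$$

## 3. Problem description

### 3.1. Network model

The model is that of [8]. The agents form the set $\mathcal V=\{1,\dots,D\}$, and agent $i$ controls a variable $x_i$. Every agent keeps the newest copy it has seen of every variable. For $e=(j,k)\in\mathcal V^2$ and $n\in\mathbb N_0$, let $A_e^n$ be the event that $j$ successfully sends its copies to $k$ in time slot $n$.

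Let $T_{ij}(n)\in\{0,\dots,n\}$ be the timestamp of the copy of $x_i$ that agent $j$ holds at time $n$. The AoI variables are
$$
\tau_{ij}(n):=n-T_{ij}(n),
$$
with indices ordered as in [8, Section 6]. We need only three properties of the protocol:

- An agent knows its own variable, so $T_{ii}(n)=n$.
- Newer copies are never replaced by older ones, so $T_{ij}(n)$ is nondecreasing in $n$.
- A successful transmission passes on what the sender knew before the slot, so for $n\ge1$,
$$
T_{ik}(n+1)\ge T_{ij}(n-1)\quad\text{on }A^n_{(j,k)}. \tag{3.1}
$$

Inequality (3.1) holds whether data sent in slot $n$ become usable at time $n$ or at time $n+1$.

### 3.2. Stochastic strong connectedness

**Definition 3.** Let $\varepsilon\in(0,1)$ and $\kappa\in\mathbb N_0$. The network is **$(\varepsilon,\kappa)$-stochastically strongly connected (SSC)** if there is a strongly connected directed graph $(\mathcal V,\mathcal E)$ with
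$$
\mathbb P\Big(\bigcup_{k=n}^{n+\kappa}A_e^k\Big)\ge\varepsilon\qquad\text{for all }e\in\mathcal E,\ n\in\mathbb N_0.
$$

## 4. Stochastic dominance of AoI in mixing networks

**Theorem 1** (Redder, Ramaswamy and Karl [8, Theorem 2]). *Let $p\ge0$, and let the network be $(\varepsilon,\kappa)$-SSC with graph $(\mathcal V,\mathcal E)$. Suppose that for every $e\in\mathcal E$ there is an $\eta=\eta(e)\in\mathbb N_0$ for which*
$$
Y_n:=\mathbf 1_{\bigcup_{k=n}^{n+\eta}A_e^k},\qquad n\in\mathbb N_0,
$$
*is $p$-strongly mixing. Then a single $\mathbb N_0$-valued random variable $\overline\tau$ with finite $p$-th moment stochastically dominates $\tau_{ij}(n)$ for all $i,j\in\mathcal V$ and $n\in\mathbb N_0$.*

Stationarity is not assumed, and different links may depend on each other arbitrarily. We first treat one link and then the network.

### 4.1. A linear inequality for silent intervals

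For $e\in\mathcal E$ and $n,m\in\mathbb N_0$, define
$$
S_e(n,m):=\bigcap_{k=n}^{n+m}(A_e^k)^c,\qquad q_e(m):=\sup_{n\in\mathbb N_0}\mathbb P\big(S_e(n,m)\big).
$$
Thus $S_e(n,m)$ is the event that $e$ is silent in slots $n,\dots,n+m$. The function $q_e$ is nonincreasing.

**Lemma 1.** *Under the hypotheses of Theorem 1, $\int_1^\infty t^{p-1}q_e(t)\,dt<\infty$ for every $e\in\mathcal E$.*

*Proof.* Drop the index $e$ and put $K:=\max\{\kappa,\eta,1\}$. The SSC property gives $q(K)\le1-\varepsilon$. For every integer $m\ge K$, silence is an event of the process $Y$:
$$
S(n,m)=\{Y_n=\dots=Y_{n+m-\eta}=0\}\in\mathcal F_n^{n+m}. \tag{4.1}
$$
Choose $\delta\in(0,\tfrac13]$ so small that $\theta:=1-2\delta$ satisfies
$$
\gamma:=(1-\varepsilon)\,\theta^{-p}<1.
$$
Set $t_0:=K/\delta$, so that $\theta t_0\ge\delta t_0=K\ge1$.

*Step 1 (Two blocks).* Let $t\ge t_0$, $a:=\lfloor\theta t\rfloor$ and $g:=\lfloor\delta t\rfloor$. Then $a\ge K$ and $a+g+K\le\theta t+2\delta t=t$. Hence
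$$
S(n,\lfloor t\rfloor)\subset S(n,a)\cap S(n+a+g,K).
$$
By (4.1), the events on the right lie in $\mathcal F_0^{n+a}$ and $\mathcal F_{n+a+g}^\infty$, respectively. Their intersection therefore has probability at most $q(a)q(K)+\alpha(g)$. Taking the supremum over $n$ gives
$$
q(t)\le(1-\varepsilon)\,q(\theta t)+\alpha(\delta t),\qquad t\ge t_0. \tag{4.2}
$$

*Step 2 (Integration).* For $R\ge t_0$ let $I(R):=\int_1^R t^{p-1}q(t)\,dt$, which is finite. Multiply (4.2) by $t^{p-1}$ and integrate over $[t_0,R]$. The substitutions $s=\theta t$ and $s=\delta t$ both map this interval into $[1,R]$, so
$$
I(R)-I(t_0)\le\gamma\,I(R)+\delta^{-p}\int_1^\infty s^{p-1}\alpha(s)\,ds.
$$
The last integral is finite by (2.2). Since $\gamma<1$, it follows that $I(R)$ is bounded uniformly in $R$. $\square$

### 4.2. Proof of Theorem 1

We claim that for all $i,j\in\mathcal V$ and $n,m\in\mathbb N_0$,
$$
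\mathbb P\big(\tau_{ij}(n)>D(m+2)\big)\le u(m):=\min\Big\{1,\sum_{e\in\mathcal E}q_e(m)\Big\}. \tag{4.3}
$$
Since $\tau_{ij}(n)\le n$, we may assume $n\ge D(m+2)$. Choose a simple path $i=v_0,\dots,v_d=j$ in $(\mathcal V,\mathcal E)$, so that $d<D$. Put $n_r:=n-(D-r)(m+2)$ for $0\le r\le d$.

Suppose that for each $r<d$ the link $(v_r,v_{r+1})$ succeeds in some slot $k_r\in[n_r+1,\,n_r+1+m]$. Monotonicity of timestamps and (3.1) give
$$
T_{iv_{r+1}}(n_{r+1})\ge T_{iv_{r+1}}(k_r+1)\ge T_{iv_r}(k_r-1)\ge T_{iv_r}(n_r).
$$
Thus $T_{ij}(n)\ge T_{ij}(n_d)\ge T_{ii}(n_0)=n_0$, which means $\tau_{ij}(n)\le D(m+2)$. A larger age therefore forces one of the events $S_{(v_r,v_{r+1})}(n_r+1,m)$. The links of the path are distinct, so the union bound proves (4.3).

The function $u$ is nonincreasing, and $\int_1^\infty t^{p-1}u(t)\,dt<\infty$ by Lemma 1. Since $\int_1^\infty t^{p-1}dt=\infty$ for every $p\ge0$, we have $u(m)\to0$. Hence there is an $\mathbb N_0$-valued random variable $Z$ with $\mathbb P(Z>m)=u(m)$ for all $m\in\mathbb N_0$. If $p>0$, then $\mathbb E[Z^p]<\infty$ by (2.1).

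Take $\overline\tau:=D(Z+2)$, which also has finite $p$-th moment. For $x<2D$ we have $\mathbb P(\overline\tau>x)=1$. For $x\ge2D$, apply (4.3) with $m:=\lfloor x/D\rfloor-2$ to obtain
$$
\mathbb P(\tau_{ij}(n)>x)\le u(m)=\mathbb P(Z>m)=\mathbb P(\overline\tau>x).
$$
So $\overline\tau$ dominates every $\tau_{ij}(n)$. $\square$

**Remark 1.** If only a finite dominating variable is wanted, $\alpha(n)\to0$ suffices, as it also does in the argument of [8]. Indeed, letting $t\to\infty$ in (4.2) shows that $\ell:=\lim_{t\to\infty} q(t)$ satisfies $\ell\le(1-\varepsilon)\ell$. Hence $\ell=0$ for each link, and $u(m)\to0$.

## 5. Conclusions

The dominance theorem of [8] follows from inequality (4.2), one integration and one union bound. The proof also shows how little of the mixing hypothesis is needed. It uses only an upper bound on the covariance of two silence events on the same link, the later of which has fixed length. For a concrete channel model, it is enough to estimate these covariances in place of the full coefficients $\alpha(n)$.
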